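\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{myassm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bomega}{\boldsymbol{\omega}}

\begin{document}

\title{Consensus and Regret in Online Distributed Kernel Learning From a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouboulis, Chouvardas and Theodoridis showed that diffusion learning with random Fourier features reaches asymptotic consensus and has networkwise regret of order $\sqrt N$. We derive both conclusions, in a few lines each, from one identity obtained by expanding squares. Consensus follows by inspecting the instants at which the disagreement approaches its upper limit, so no eigenvalues, matrix powers or contraction factors are needed. The regret bound follows from a two-case induction, with the original leading constant and no additive one. The original proofs rely on two conditions that are missing from their statements, one on the weights and one on the step sizes. We work under the weakest possible form of each, and we show by counterexamples that neither can be omitted.
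\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{N} diffusion learning, every node of a network repeatedly averages the estimates of its neighbors and corrects the result using its latest observation. For kernel methods the estimates are expansions that lengthen with time. Bouboulis, Chouvardas and Theodoridis \cite{BCT} replaced them with vectors of fixed size, by means of the random Fourier features of \cite{RR}. Their main theoretical result \cite[Propositions 1 and 2]{BCT} has two parts: a) the differences between the estimates of the nodes tend to zero and b) the networkwise regret after $N$ instants is at most $\gamma\sqrt N+\delta$. This paper gives a simpler proof of that result.

The two parts are usually proved with different tools. For consensus, one first shows that averaging contracts the disagreement geometrically and then controls the accumulated effect of the gradient steps, e.g., \cite{RNV}. In \cite{BCT}, both steps are delegated to \cite{CYM}. The recent monograph \cite[Sections 2.2--2.3]{YPS} uses Perron--Frobenius theory, a mixing lemma and an expansion of the iterates in powers of the weight matrix. The shortest version that we know takes the spectral gap as an input, projects the recursion onto the disagreement subspace and solves the resulting scalar inequality, e.g., \cite{WYD}. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT} avoid eigenvalues. They compute the exact loss of variance caused by averaging and then obtain a contraction factor by bounding this loss from below. For the regret, the standard argument, which \cite{BCT} follows, is that of Zinkevich \cite{Zink}, \cite[Theorem 3.1]{Hazan}: a one-step inequality is divided by the step size and summed by parts. Bansal and Gupta \cite{BG} recast it in terms of a potential function.

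Our starting point is that the regret argument discards a nonnegative term, and that this term alone proves consensus. No lower bound on it is required; it suffices to notice that it tends to zero along one subsequence. Thus the separate mixing analysis disappears, which is the main simplification. A smaller one is that the summation by parts is replaced by a two-case induction.

The ingredients have well-known precedents. Our identity joins the variance formula of \cite[Lemma 1]{NOOT}, which is the closest earlier work, to the expansion of the square in \cite{Zink}. Without the extra term it gives the familiar inequality \cite[(2.6)]{YPS}. The subsequence argument is in the spirit of LaSalle's invariance principle \cite{LaSalle}. The induction is a form of Abel's inequality, applied to a rescaled version of the amortized cost in \cite{BG}. What we contribute is the shorter route through these ideas, together with the exact hypotheses under which the result of \cite{BCT} holds.

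Section \ref{SEC:prelim} describes the algorithm. The complete proof is in section \ref{SEC:main}, and it relies on no outside result. Section \ref{SEC:pegasos} treats the Pegasos step size, section \ref{SEC:revisit} shows that no generality has been lost, and section \ref{SEC:concl} concludes. Throughout, $\|\cdot\|$ is the Euclidean norm (or the induced matrix norm), sums over $k$ and $l$ run over all nodes, and references to \cite{BCT} are to its arXiv text.

\section{Preliminaries}\label{SEC:prelim}

\subsection{Random Fourier Features}
Let $\kappa(\bx-\bx')=E[\cos(\bomega^T(\bx-\bx'))]$ be a shift-invariant kernel, written in terms of a random frequency $\bomega$. All nodes share $D$ samples $\bomega_i$ of this frequency and $D$ independent phases $b_i$, uniform on $[0,2\pi]$. They represent an input $\bx$ by
\[
\bz_\Omega(\bx)=\sqrt{2/D}\,\big(\cos(\bomega_i^T\bx+b_i)\big)_{i=1}^D .
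\]
The formula $2\cos a\cos b=\cos(a-b)+\cos(a+b)$ gives $E[\bz_\Omega(\bx)^T\bz_\Omega(\bx')]=\kappa(\bx-\bx')$, because the second cosine averages to zero over the phase. This observation of \cite{RR}, quoted as Theorem 1 in \cite{BCT}, motivates the algorithm. The analysis below holds for every fixed choice of the features.

\subsection{The Diffusion Scheme}
There are $K$ nodes, with a symmetric matrix $A=(a_{k,l})$ of nonnegative weights that vanish between non-neighbors. At time $n\ge1$, node $k$ observes $(\bx_{k,n},y_{k,n})$, which defines the convex loss
\[
\cL_{k,n}(\btheta)=\cL(\bz_\Omega(\bx_{k,n}),y_{k,n},\btheta),\qquad \btheta\in\R^D .
\]
Starting from $\btheta_{k,0}=\boldsymbol 0$, the combine-then-adapt scheme of \cite{BCT} computes
\begin{align}
\bpsi_{k,n}&=\sum_l a_{k,l}\btheta_{l,n-1},\label{EQ:combine}\\
\btheta_{k,n}&=\bpsi_{k,n}-\mu_n\bu_{k,n},\label{EQ:adapt}
\end{align}
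where $\bu_{k,n}$ is any subgradient of $\cL_{k,n}$ at $\bpsi_{k,n}$. That is, for all $\bg\in\R^D$,
\begin{equation}
\cL_{k,n}(\bpsi_{k,n})-\cL_{k,n}(\bg)\le\langle\bu_{k,n},\bpsi_{k,n}-\bg\rangle .
\label{EQ:subgrad}
\end{equation}
The \emph{networkwise regret} against $\bg$ is
\[
R_N(\bg)=\sum_{n=1}^N\sum_k\big(\cL_{k,n}(\bpsi_{k,n})-\cL_{k,n}(\bg)\big).
\]

\section{Analysis of the Distributed Scheme}

\subsection{Consensus and regret bound}\label{SEC:main}
The first four assumptions are those of \cite{BCT}. We have placed in the third one the bound on the subgradients, which is used there for both conclusions.

\begin{myassm}
The step sizes are positive and nonincreasing, with $\mu_n\le\mu/\sqrt n$ for some constant $\mu$.
\end{myassm}

\begin{myassm}
The data satisfy $\|\bz_\Omega(\bx_{k,n})\|\le U_1$ and $|y_{k,n}|\le V$ for all $k,n$.
\end{myassm}

\begin{myassm}
For all $k,n$, the estimate $\btheta_{k,n}$ lies in the ball $\cB=\{\bg:\|\bg\|\le U_2\}$, and $\|\bu_{k,n}\|\le U$.
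\end{myassm}

\begin{myassm}
Every row and every column of $A$ sums to one.
\end{myassm}

\noindent For consensus, the weights must also connect the network. Call two nodes $l,m$ \emph{linked} if some node listens to both, i.e., if $a_{k,l}>0$ and $a_{k,m}>0$ for some $k$.

\begin{myassm}\label{AS:link}
Any two nodes are joined by a chain in which consecutive nodes are linked.
\end{myassm}

\noindent This holds for the Metropolis rule on a connected graph, with each node counted in its own neighborhood $\cN_k$. Indeed, then $a_{k,k}\ge1/|\cN_k|$, so adjacent nodes are linked. Assumption \ref{AS:link} is also implied by the spectral property of $A$ that is invoked in \cite{BCT} (see section \ref{SEC:revisit}).

We will follow two nonnegative quantities,
\begin{align*}
d_n(\bg)&=\sum_k\|\btheta_{k,n}-\bg\|^2,\\
Q_n&=\sum_{k,l}a_{k,l}\|\btheta_{l,n-1}-\bpsi_{k,n}\|^2 .
\end{align*}
Note that $Q_n$ does not depend on $\bg$, and that Assumption 3 gives $d_n(\bg)\le M:=4KU_2^2$ for $\bg\in\cB$.

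\begin{lemma}\label{LEM:id}
Under Assumption 4, for all $\bg\in\R^D$ and $n\ge1$,
\begin{align}
d_n(\bg)+Q_n=d_{n-1}(\bg)&-2\mu_n\sum_k\langle\bu_{k,n},\bpsi_{k,n}-\bg\rangle\nonumber\\
&+\mu_n^2\sum_k\|\bu_{k,n}\|^2 .\label{EQ:id}
\end{align}
\end{lemma}

\begin{proof}
The columns of $A$ sum to one, so $d_{n-1}(\bg)=\sum_{k,l}a_{k,l}\|\btheta_{l,n-1}-\bg\|^2$. Expand each square around $\bpsi_{k,n}$. The rows sum to one, so the cross terms cancel by \eqref{EQ:combine}, and
\begin{equation}
d_{n-1}(\bg)=Q_n+\sum_k\|\bpsi_{k,n}-\bg\|^2 .\label{EQ:var}
\end{equation}
Now expand $d_n(\bg)=\sum_k\|(\bpsi_{k,n}-\bg)-\mu_n\bu_{k,n}\|^2$ and substitute \eqref{EQ:var}.
\end{proof}

\begin{proposition}[Asymptotic Consensus]\label{PRO:consensus}
Under Assumptions 1--5, $\|\btheta_{k,n}-\btheta_{l,n}\|\to0$ as $n\to\infty$, for all $k,l$.
\end{proposition}

\begin{proof}
Let $v_n=\inf_{\bg\in\cB}d_n(\bg)$ and $v=\limsup v_n\le M$. Since $\|\btheta_{k,n}-\btheta_{l,n}\|^2\le2v_n$, it suffices to show that $v=0$. As $\bpsi_{k,n}\in\cB$, for $\bg\in\cB$ the last two terms of \eqref{EQ:id} total at most $\epsilon_n:=4KUU_2\mu_n+KU^2\mu_n^2$, which tends to zero. Taking the infimum over $\bg$ gives
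\begin{equation}
v_n+Q_n\le v_{n-1}+\epsilon_n .\label{EQ:v}
\end{equation}
Let $n\to\infty$ along a subsequence on which $v_n\to v$. The right side of \eqref{EQ:v} has upper limit at most $v$, so $Q_n\to0$. This means that $\btheta_{l,n-1}-\bpsi_{k,n}\to\boldsymbol 0$ whenever $a_{k,l}>0$. Hence $\btheta_{l,n-1}-\btheta_{m,n-1}\to\boldsymbol 0$ for linked nodes $l,m$, and so for all $l,m$ by Assumption \ref{AS:link}. Along the subsequence, \eqref{EQ:v} now gives $v_n\le d_{n-1}(\btheta_{1,n-1})+\epsilon_n\to0$. Thus $v=0$.
\end{proof}

\begin{proposition}[Regret Bound]\label{PRO:regret}
Under Assumptions 1--4, for all $\bg\in\cB$ and $N\ge1$,
\begin{equation}
R_N(\bg)\le\frac{2KU_2^2}{\mu_N}+\frac{KU^2}{2}\sum_{n=1}^N\mu_n .\label{EQ:general}
\end{equation}
In particular, if $c:=\inf_n\mu_n\sqrt n$ is positive, then
\begin{equation}
R_N(\bg)\le\gamma\sqrt N,\qquad\gamma=2KU_2^2/c+KU^2\mu .\label{EQ:sqrt}
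\end{equation}
\end{proposition}

\begin{proof}
Write $d_n=d_n(\bg)$ and $W_n=2R_n(\bg)-KU^2\sum_{i=1}^n\mu_i$, with $W_0=0$. Using $Q_n\ge0$, \eqref{EQ:subgrad} and $\|\bu_{k,n}\|\le U$ in \eqref{EQ:id}, we get
\begin{equation}
d_n+\mu_nW_n\le d_{n-1}+\mu_nW_{n-1}.\label{EQ:step}
\end{equation}
We claim that the left side never exceeds $M$. If $W_{n-1}\le0$, as is the case for $n=1$, the right side is at most $d_{n-1}\le M$. Otherwise it is at most $d_{n-1}+\mu_{n-1}W_{n-1}$, which is at most $M$ by induction. Hence $W_N\le M/\mu_N$, which is \eqref{EQ:general}. Finally, \eqref{EQ:sqrt} follows from $\sum_{n=1}^Nn^{-1/2}\le2\sqrt N$.
\end{proof}

This completes the proof of the main result. For $\mu_n=\mu/\sqrt n$, the constant $\gamma$ is exactly the one obtained in \cite[Appendix A]{BCT}, while the additive constant $\delta$ is no longer needed.

\begin{remark}
The proofs use neither the symmetry of $A$ nor the finiteness of $D$. They therefore apply unchanged to directed networks and to the exact scheme in a reproducing kernel Hilbert space. Assumption 2 is not used either; its role is to help verify the bound $U$ for specific losses. Proposition \ref{PRO:consensus} needs only $\mu_n\to0$ from Assumption 1. Like its counterpart in \cite{BCT}, it asserts no rate. The longer mixing arguments of \cite{RNV,YPS,NOOT} do supply rates, which are needed for the stronger notion of regret studied in \cite{YPS}.
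\end{remark}

\subsection{Diffusion SVM (Pegasos)}\label{SEC:pegasos}
The classification algorithm of \cite{BCT}, based on \cite{Pegasos}, uses labels $y=\pm1$, the loss
\[
\cL(\bz,y,\btheta)=\tfrac\lambda2\|\btheta\|^2+\max\{0,1-y\btheta^T\bz\},\qquad\lambda>0,
\]
and the step size $\mu_n=1/(\lambda n)$. Here $c=0$, so neither \eqref{EQ:sqrt} nor the computation in \cite[Appendix A]{BCT} applies. The same induction covers this case once strong convexity is exploited as in \cite{HAK}.

\begin{proposition}\label{PRO:pegasos}
For this loss and step size, Assumptions 2 and 4 imply Assumption 3 and, for all $\bg\in\R^D$,
\[
R_N(\bg)\le 2KU_1^2(1+\ln N)/\lambda .
\]
\end{proposition}

\begin{proof}
Put $\bz=\bz_\Omega(\bx_{k,n})$. Then $\bu_{k,n}=\lambda\bpsi_{k,n}-t\bz$ for some $t\in[-1,1]$, so $\btheta_{k,n}=(1-\frac1n)\bpsi_{k,n}+\frac1n\,t\bz/\lambda$. By induction, Assumption 3 holds with $U_2=U_1/\lambda$ and $U=2U_1$. The quadratic term of the loss allows us to add $\frac\lambda2\|\bpsi_{k,n}-\bg\|^2$ to the left side of \eqref{EQ:subgrad}. Therefore \eqref{EQ:id} and \eqref{EQ:var} give
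\[
d_n+\mu_nW_n\le(1-\tfrac1n)(d_{n-1}-Q_n)+\mu_nW_{n-1}.
\]
The right side is zero for $n=1$, and it is at most $(1-\frac1n)(d_{n-1}+\mu_{n-1}W_{n-1})$ for $n\ge2$. So the left side is never positive. Hence $W_N\le0$, and $\sum_{n=1}^N1/n\le1+\ln N$ gives the result.
\end{proof}

\section{Revisiting the Assumptions}\label{SEC:revisit}
Our statements contain two conditions that are not listed in \cite{BCT}, although the proofs there depend on both.
\begin{itemize}
\item The consensus proof in \cite{BCT} takes for granted that $\|A-J\|<1$, where $J$ is the $K\times K$ matrix with all entries $1/K$. This property implies Assumption \ref{AS:link} (see the Appendix). It does not follow from connectivity and Assumption 4, as two nodes that swap their estimates show.
\item The regret proof in \cite{BCT} replaces $1/\mu_{N+1}$ by $\sqrt{N+1}/\mu$, which requires equality in Assumption 1. This is the special case $c=\mu$ of our condition $c>0$.
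\end{itemize}
Propositions \ref{PRO:consensus} and \ref{PRO:regret} thus contain the result that is proved in \cite{BCT}. In fact, they cover every weight matrix and every step size sequence for which the respective claim is true for general convex losses.

\begin{proposition}\label{PRO:sharp}
Fix step sizes satisfying Assumption 1 and a symmetric $A$ satisfying Assumption 4. Let $D=1$ and $\cL(z,y,\theta)=\frac12(y-\theta z)^2$.
\begin{enumerate}
\item If Assumption \ref{AS:link} fails, there are data for which Assumptions 2 and 3 hold but consensus does not.
\item If $\inf_n\mu_n\sqrt n=0$, there are data for which Assumptions 2 and 3 hold but $\sup_NR_N(g)/\sqrt N=\infty$ for some $g\in\cB$.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The statement of \cite[Proposition 1]{BCT} speaks of convergence to a common solution. Its proof defines this as the vanishing of pairwise differences, as we do. The estimates themselves need not have a limit. For example, take the loss above with $\mu_n=1/\sqrt n$, and give all nodes the feature $z=1$ and the same labels. If the labels alternate between sufficiently long blocks of $+1$ and $-1$, the common estimate passes above $1/2$ and below $-1/2$ infinitely often.
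\end{remark}

\section{Conclusion}\label{SEC:concl}
Both guarantees for diffusion learning with random Fourier features follow from the identity \eqref{EQ:id}. Keeping the term $Q_n$ gives consensus, and dropping it gives the regret bound. No spectral or mixing estimate is involved, and the conditions on the weights and on the step sizes are necessary as well as sufficient. The separate stochastic analysis of the constant step size KLMS in \cite{BCT} has not been considered here.

\appendix[Proof of Proposition \ref{PRO:sharp}]
A single feature with nonzero frequency takes both values $0$ and $1$. We use only these values, with labels $y=\pm1$, and we use $z=1$ only when $\mu_n\le1$. The update \eqref{EQ:adapt} then reads
\[
\theta_{k,n}=\begin{cases}\psi_{k,n}&\text{if }z=0,\\
(1-\mu_n)\psi_{k,n}+\mu_ny_{k,n}&\text{if }z=1.\end{cases}
\]
All estimates stay in $[-1,1]$, so Assumptions 2 and 3 hold with $U_1=V=U_2=1$ and $U=2$. On this interval the loss lies between $0$ and $2$.

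1) Let $s_l=1$ if $l=1$ or if $l$ is joined to node $1$ by a chain of linked nodes, and let $s_l=-1$ otherwise. The vector $\bs=(s_l)$ is not constant. Each row of $A$ averages equal entries of $\bs$, so $(A\bs)_k=s_l$ whenever $a_{k,l}>0$. Hence $A\bs$ has entries $\pm1$ and, by symmetry,
\[
(A^2\bs)_l=\sum_ka_{k,l}(A\bs)_k=s_l .
\]
In particular, $(A-J)^2=A^2-J$ fixes the nonzero vector $\bs-J\bs$. Thus $\|A-J\|\ge1$, which proves the implication used in section \ref{SEC:revisit}.

Let $n_0$ be the first instant with $\mu_{n_0}\le1$. Use $z=0$ for $n<n_0$. From then on, use $z=1$ and $y_{k,n}=(A^n\bs)_k$. By induction, $\theta_{k,n}=t_n(A^n\bs)_k$ for $n\ge n_0$, where
\[
t_n=1-\prod_{i=n_0}^n(1-\mu_i)\ge\mu_{n_0}.
\]
At every even instant $n\ge n_0$, some two nodes therefore differ by at least $2\mu_{n_0}$.

2) Give all nodes the same data. They then share one estimate $\theta_n$, and $\psi_{k,n}=\theta_{n-1}$. We construct the data in stages $j=1,2,\dots$. Suppose that the earlier stages end at time $p$, where $p=0$ for $j=1$. Choose $g_j\in\{-1,1\}$ with $|\theta_p-g_j|\ge1$. Since the step sizes are positive, the hypothesis gives $\liminf_n\mu_n\sqrt n=0$. So there is an integer $m>p^2$ such that $T=\lceil j\sqrt m\,\rceil$ satisfies
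\[
T\le m\qquad\text{and}\qquad T\mu_m\le1/2 .
\]
Use $z=0$ for $p<n\le m$ and $(z,y)=(1,g_j)$ for $m<n\le m+T$. The stage ends at $N=m+T\le2m$.

During the last $T$ instants,
\[
|\theta_{n-1}-g_j|\ge(1-\mu_m)^T\ge1-T\mu_m\ge1/2 ,
\]
so each node loses at least $1/8$ per instant, whereas $g_j$ loses nothing. The instants $p<n\le m$ add no regret, and the first $p$ instants add at least $-2Kp\ge-2K\sqrt m$. Consequently, for $j\ge16$,
\[
R_N(g_j)\ge K(j/8-2)\sqrt m\ge K(j/8-2)\sqrt{N/2}.
\]
One of the values $\pm1$ equals $g_j$ for infinitely many $j$, and we take it as $g$. \hfill$\square$

\end{document}
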